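\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\svd}{cSVD}
\DeclareMathOperator{\rsm}{RSM}
\DeclareMathOperator{\runs}{runs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Xt}{\tilde X}
\newcommand{\Yh}{\hat Y}

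\title{One geometry per layer: An exact solution for noise-robust\\ representations in deep linear neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparisons of neural activity rest on the expectation that systems which solve the same task represent it in similar ways.
Braun, Grant and Saxe showed that this fails for two-layer linear networks in general, but holds for those most robust to parameter noise.
However, their result is limited to one hidden layer, and it requires whitened data when the inputs are noisy as well.
Results on flat minima reach greater depth, but capture noise only to first order.
We determine the most robust linear networks exactly, for every depth, arbitrary data, and simultaneous input, parameter and activity noise of any strength.
Each hidden layer has a unique representational similarity matrix, and the expected loss has no other stationary points on the solution manifold.
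A sharp inequality extends the conclusion to networks that are only approximately robust.
For equal hidden widths under input and parameter noise, the geometry of all layers follows from one scalar equation.
The layers share a common geometry as noise vanishes, but not at any positive noise level unless the task spectrum is flat, and the limits of weak noise and large depth do not commute.
\end{abstract}

\section{Introduction}

Neural activity is often compared across individuals, species and models in order to learn whether they compute alike \citep{kriegeskorte}.
Such an inference needs a reason why the computation should constrain the activity, since many settings of a network's weights produce the same outputs \citep{baldi}.
One candidate reason is noise, which is present at every stage of a nervous system \citep{faisal} and which affects functionally equivalent networks differently.

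\citet{braun} made this precise for two-layer linear networks.
Among the networks that fit a task optimally, the hidden representation is almost arbitrary.
Among those that also minimise the expected loss under parameter noise, the representational similarity matrix (RSM) is unique.
For combined input and parameter noise they reach the same conclusion with whitened data, and leave general data uncharacterised.

Depth changes the problem.
With two layers, the interaction between the two weight perturbations adds only a constant to the expected loss.
With $L$ layers, noise from one layer is transformed by later weights and multiplied by later noise, and the expected loss contains $2^L$ terms that couple all the partial products of the weights.
The $L$ terms of first order in the noise variance give the trace of the Hessian, whose minimisers are known \citep{gatmiry,xu}.
The remaining terms grow with width \citep{orvieto} and, as we show, change the optimal representations.
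Here, we minimise the full expression.

Our \textbf{contributions} are the following:
\begin{itemize}
\item We parametrise all maximally robust solutions, for any depth, widths, data and noise strength, and prove that they are the only stationary points on the solution manifold (Theorem~\ref{thm:main}). Every hidden layer has a unique RSM. Depth two settles the non-whitened case left by \citet{braun}.
\item We derive the dependence of the RSM on the layer. It connects the flat-minimum geometry to the geometry of balanced weights, and tends to the latter with depth at every fixed noise level (Theorem~\ref{thm:profile}).
\item We bound the distance from the representation of \emph{any} solution to the robust one by its excess expected loss, with a constant that cannot be improved (Theorem~\ref{thm:stability}).
\item We show that function determines representation at every critical point of a network trained with noise (Theorem~\ref{thm:training}).
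\item We give counterexamples for noiseless layers, anisotropic parameter noise and weakly perturbed ReLU networks (Section~\ref{sec:limits}).
\end{itemize}
All results are analytical, and the appendices contain their proofs.

\section{Setting and preliminaries}

A linear network of depth $L\ge2$ has weights $W=(W_1,\dots,W_L)$ with $W_l\in\R^{N_l\times N_{l-1}}$.
We write $W_{b:a}=W_b\cdots W_a$, with an empty product equal to the identity.
Norms and inner products of matrices are Frobenius, and $^+$ is the pseudo-inverse.
The columns of $X\in\R^{N_0\times P}$ and $Y\in\R^{N_L\times P}$ are the inputs $x_n$ and targets $y_n$.
Let $\Sigma_{xx}=XX^T/P$, let $\Yh=YX^+X$ be the least-squares prediction, and let $r=\rank\Yh$.

\begin{assumption}\label{ass:width}
The task is non-trivial and fits through the network: $1\le r\le\min(N_1,\dots,N_{L-1})$.
\end{assumption}

The minimisers of the noiseless squared error then form the \emph{solution manifold}
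\[
\cM=\{W: W_{L:1}X=\Yh\},
\]
which despite its customary name may have singular points.
Hidden layer $l$ has representation $H_l=W_{l:1}X$ and similarity matrix $\rsm_l=H_l^TH_l$.
Membership of $\cM$ says little about these.
Any matrices $H_0=X,H_1,\dots,H_L=\Yh$ of the right sizes with decreasing row spaces are realised by $W_l=H_lH_{l-1}^+$.

Under noise, the network responds to $x_n$ with
\[
\tilde h_0=x_n+\xi_0,\qquad \tilde h_l=(W_l+\Xi_l)\tilde h_{l-1}+\xi_l\quad(1\le l\le L).
\]

\begin{assumption}\label{ass:noise}
The variables $\xi_0,\dots,\xi_L,\Xi_1,\dots,\Xi_L$ are independent and centred.
The input noise $\xi_0$ has an arbitrary covariance $\Sigma_\xi\succeq0$.
The parameter noise $\Xi_l$ has uncorrelated entries of variance $\sigma_l^2>0$.
The activity noise $\xi_l$, $l\ge1$, has covariance $\tau_l^2I$ with $\tau_l\ge0$.
\end{assumption}

Input and activity noise may thus be absent, and no variance is assumed small.

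\begin{definition}
A \emph{robust solution} is a minimiser over $\cM$ of the expected loss
\[
\cL(W)=\frac1{2P}\sum_{n=1}^P\mathbb E\,\|\tilde h_L(x_n)-y_n\|^2 .
\]
\end{definition}

Let $C=\Sigma_{xx}+\Sigma_\xi$, write $C^{-1/2}$ for the pseudo-inverse of $C^{1/2}$, and put $\Xt=C^{-1/2}X$.
Since $X=C^{1/2}\Xt$, the matrices $X$ and $\Xt$ have the same row space.
The task enters through the compact singular value decomposition
\begin{equation}\label{eq:svd}
\svd(Y\Xt^+)=USV^T,\qquad S=\diag(s_1,\dots,s_r).
\end{equation}
Note that $USV^T\Xt=\Yh$ and $\im V\subseteq\im\Xt$.
We call the $r$ singular directions \emph{modes}.

\section{Robust solutions of deep linear networks}

The solution is expressed through one positive number $z_{li}$ for each hidden layer $l$ and mode $i$.
It is the ratio of the power that the mode inherits from the previous layer to the power $t_l$ of the noise newly added in layer $l$.
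For $z\in(0,\infty)^{(L-1)\times r}$ define
\begin{equation}\label{eq:t}
n_l=N_l+\sum_{i=1}^rz_{li},\qquad t_1=\sigma_1^2\tr C+\tau_1^2,\qquad t_{l+1}=\sigma_{l+1}^2n_lt_l+\tau_{l+1}^2,
\end{equation}
and
\begin{equation}\label{eq:E}
E(z)=\sum_{i=1}^rs_i^2\prod_{l=1}^{L-1}\Big(1+\frac1{z_{li}}\Big)+N_Lt_L .
\end{equation}
The first term favours strong signals.
The second charges for them, because parameter noise scales with the activity that it multiplies.

The function $E$ is a sum of monomials with positive coefficients, among them every $z_{li}$ and every $1/z_{li}$.
It is therefore strictly convex and coercive in $\log z$, and has exactly one minimiser $z^\star$.
In the main text, $z_{li}$, $n_l$ and $t_l$ are henceforth evaluated at $z^\star$.
Put
\begin{equation}\label{eq:e}
e_{0i}=1,\qquad e_{li}=t_lz_{li}\prod_{j=1}^{l-1}\frac{z_{ji}}{1+z_{ji}}\quad(1\le l<L),\qquad e_{Li}=s_i^2,
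\end{equation}
and let $D_l$ be the $r\times r$ diagonal matrix with entries $\sqrt{e_{li}/e_{l-1,i}}$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:width} and~\ref{ass:noise}, the following are equivalent.
\begin{enumerate}
\item[(a)] $W$ is a robust solution.
\item[(b)] $W\in\cM$, and $\cL$ has derivative zero at $W$ along every smooth curve in $\cM$ through $W$.
\item[(c)] For some matrices $R_l\in\R^{N_l\times r}$ with orthonormal columns, where $R_L=U$, and some matrix $\Gamma$,
\begin{equation}\label{eq:param}
W_1=R_1D_1V^TC^{-1/2}+\Gamma(I-CC^+),\qquad W_l=R_lD_lR_{l-1}^T\quad(2\le l\le L).
\end{equation}
\end{enumerate}
The minimum is $\cL^\star=\frac12E(z^\star)+\frac1{2P}\big(\|Y\|^2-2\|\Yh\|^2\big)$.
\end{theorem}

The matrices $R_l$ orient each representation within its layer, and $\Gamma$ acts only on input directions that carry neither data nor noise.
No other freedom remains, however wide the network is.
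By (b), the expected loss has no saddle points and no suboptimal local minima on $\cM$.
The proof is in Appendices~\ref{app:loss} and~\ref{app:main}.

\subsection{Hidden-layer representations}

Multiplying out \eqref{eq:param} gives $H_l=R_l\diag(\sqrt{e_{l1}},\dots,\sqrt{e_{lr}})V^T\Xt$, and so

\begin{corollary}\label{cor:rsm}
All robust solutions have the same RSM in each hidden layer, namely
\[
\rsm_l=\Xt^TV\diag(e_{l1},\dots,e_{lr})V^T\Xt .
\]
\end{corollary}

For a given architecture and noise model, the data thus fix the geometry of every layer.
In the terminology of \citet{braun}, all representations are task-specific.
With one hidden layer the formula needs no optimisation.

\begin{corollary}\label{cor:two}
If $L=2$, then $e_{1i}=\kappa s_i$ with $\kappa=\sqrt{t_1/(N_2\sigma_2^2)}$.
If moreover $\Sigma_\xi=\sigma_x^2I$ and $M=YX^+$, then
\[
\rsm_1=\kappa\,X^TC^{-1/2}\big(C^{1/2}M^TMC^{1/2}\big)^{1/2}C^{-1/2}X .
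\]
Up to scale, this equals $(\Yh^T\Yh)^{1/2}$ at $\sigma_x=0$ and tends to $X^T(M^TM)^{1/2}X$ as $\sigma_x\to\infty$.
\end{corollary}

The two endpoints are the RSMs of the minimum representation-norm and minimum weight-norm solutions of \citet{braun}.
For non-whitened data, input noise moves the robust geometry continuously from the first to the second.
Corollary~\ref{cor:two} and the next theorem are proved in Appendix~\ref{app:layers}.

\subsection{Representations across depth}

\begin{assumption}\label{ass:equal}
All hidden layers have width $N$, and there is no activity noise.
\end{assumption}

The parameter noise variances, which may still differ between layers, then affect the shape of the RSMs only through
\[
\nu=N_L\tr(C)\prod_{l=1}^L\sigma_l^2 .
\]

\begin{theorem}\label{thm:profile}
Under Assumptions~\ref{ass:width}, \ref{ass:noise} and~\ref{ass:equal}, the equations
\begin{equation}\label{eq:theta}
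\frac{\theta_i^L}{(1-\theta_i)^2}=\frac{s_i^2}{\rho},\qquad
\rho=\nu\Big(N+\sum_{i=1}^r\frac{\theta_i}{1-\theta_i}\Big)^{L-2}
\end{equation}
have exactly one solution with $\rho>0$ and $\theta_i\in(0,1)$, and for $1\le l<L$
\begin{equation}\label{eq:law}
e_{li}=\frac{t_l}{\sqrt\rho}\;s_i\,\theta_i^{\,l-L/2}.
\end{equation}
Consequently, for any modes $i$ and $j$, and with the data, $\Sigma_\xi$ and $N$ fixed in all limits:
\begin{enumerate}
\item[(i)] If $L$ is even, then $e_{L/2,i}/e_{L/2,j}=s_i/s_j$ at every noise level.
\item[(ii)] If $s_i>s_j$, then $e_{li}/e_{lj}$ increases strictly with $l$. No two hidden layers have proportional RSMs unless $s_1=\dots=s_r$.
\item[(iii)] At fixed depth, $e_{li}/e_{lj}$ tends to $s_i/s_j$ as $\nu\to0$, and to $(s_i/s_j)^{2l/L}$ as $\nu\to\infty$.
\item[(iv)] If $\sigma_l=\sigma>0$ is fixed and $L\to\infty$, then $e_{li}/e_{lj}=(1+o(1))(s_i/s_j)^{2l/L}$ uniformly in $l$.
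\end{enumerate}
\end{theorem}

The first equation in \eqref{eq:theta} gives each $\theta_i$ as a decreasing function of $\rho$, which leaves one monotone equation in one unknown.

The result is easiest to read without input noise.
Weak parameter noise then makes every $\rsm_l$ asymptotically proportional to $(\Yh^T\Yh)^{1/2}$, in agreement with the known flattest minima \citep{xu}.
Strong noise gives $(\Yh^T\Yh)^{l/L}$, the geometry of a network with balanced weights acting on whitened inputs.
The middle layer keeps the two-layer geometry throughout.
Earlier layers weight the modes more evenly, and later layers favour the dominant ones.
By (iv), the first-order description breaks down in sufficiently deep networks, however small the noise per layer.

\section{Implications for neural data analysis}

We next ask what a measured RSM reveals about function, and what survives if a network is not exactly robust or not exactly on $\cM$.
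Appendix~\ref{app:implications} contains the proofs.

\subsection{Representational similarity analysis}

On $\cM$, neither function nor representation determines the other.
Robustness restores both directions.

\begin{corollary}\label{cor:iff}
Consider robust solutions for targets $Y$ and $Y'$, with the same inputs, architecture and noise, under the assumptions of Theorem~\ref{thm:profile}.
Their RSMs agree in one hidden layer if and only if they agree in all hidden layers, and this holds if and only if $\Yh'=O\Yh$ for an orthogonal matrix $O$.
\end{corollary}

\subsection{Approximate robustness and drift}

A system that drifts along $\cM$ will not sit exactly at the optimum.
We measure its displacement by the angular Procrustes distance $d\in[0,\pi/2]$ \citep{williams}, here without centring:
\[
\cos d(H,H')=\max_{O^TO=I}\frac{\langle OH,H'\rangle}{\|H\|\,\|H'\|}.
\]
It vanishes exactly when the two RSMs are proportional.

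\begin{theorem}\label{thm:stability}
Under Assumptions~\ref{ass:width} and~\ref{ass:noise}, let $H_l^\star$ be the representations of a robust solution, and let $u_l=\prod_{j=l+1}^L\sigma_j^2n_j$ with $n_L=N_L$.
Every $W\in\cM$ satisfies, in every hidden layer,
\begin{equation}\label{eq:stability}
\sin^2d(H_l,H_l^\star)\le\frac{2P\,\big(\cL(W)-\cL^\star\big)}{u_l\,\|H_l^\star\|^2}.
\end{equation}
At no depth can the factor $2$ be replaced by a smaller constant.
\end{theorem}

The inequality is global, so it also covers solutions whose hidden layers carry many task-irrelevant directions.
It stays informative when noise is weak.
Suppose that the hidden widths are equal and only parameter noise is present.
If noise raises the loss of $W$ by $1+\delta$ times the least possible amount, then the right-hand side of \eqref{eq:stability} is at most $(1+o(1))L\delta$ as $\nu\to0$.
Drift that approximately preserves robustness is therefore, up to scale, approximately an orthogonal transformation of each layer.

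\subsection{Learning under noise}

A network trained in the presence of noise minimises $\cL$ over all weights, and may give up accuracy to reduce variance.
The same structure applies, even with bottlenecks.

\begin{theorem}\label{thm:training}
Let $X\ne0$, let the widths be arbitrary, and let Assumption~\ref{ass:noise} hold.
\begin{enumerate}
\item[(i)] Every critical point of $\cL$ in the full weight space has the form \eqref{eq:param}, with \eqref{eq:svd} replaced by $\svd(W_{L:1}C^{1/2})=USV^T$. (If this matrix is zero, only the $\Gamma$ term remains.) Critical points with the same function thus have the same RSMs.
\item[(ii)] Global minimisers exist, and for Lebesgue-almost every $Y$ they all have the same RSMs.
\item[(iii)] For every $L\ge3$ there are a network and a task with two global minimisers whose RSMs differ.
\end{enumerate}
\end{theorem}

\section{Other noise models and nonlinear networks}\label{sec:limits}

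Assumption~\ref{ass:noise} asks for parameter noise that is present in every layer and isotropic within each layer.
Neither requirement can simply be dropped (see Appendix~\ref{app:limits} for proofs).

\begin{proposition}\label{prop:noise}
(i) Under Assumption~\ref{ass:width} and without activity noise, if some but not all $\sigma_l$ vanish, then $\cL$ has no minimiser on $\cM$.
(ii) If the noise variance may differ between the weights of one layer, robust solutions can have non-proportional RSMs, even for $L=2$ and whitened inputs.
\end{proposition}

For nonlinear networks we have no analogue of Theorem~\ref{thm:main}, and its weak-noise version is false.

\begin{proposition}\label{prop:relu}
Consider networks $x\mapsto W_2\max(W_1x,0)$ with $N_1\ge P$, linearly independent inputs of unit norm, and one-hot targets.
Let the only noise be independent Gaussian parameter noise of variance $\varepsilon^2$.
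Among networks that fit the data exactly, the least value of $\lim_{\varepsilon\to0}\cL/\varepsilon^2$ is $\sqrt{N_2}$.
For every partition of the examples into blocks that each lie within one class, it is attained by a network whose RSM equals $N_2^{-1/2}$ within blocks and $0$ between them.
\end{proposition}

An RSM that displays the classes and an RSM proportional to the identity are thus equally optimal to first order.

\section{Related work}

\paragraph{Function and representation.}
Our starting point is Section~5.2 of \citet{braun}, whose results on parameter noise are special cases of Theorem~\ref{thm:main} with $L=2$.
\citet{domine} use those formulae to compare two-layer networks with different degrees of balance.
\citet{theiss} give conditions under which minimum-norm selection identifies the RSM within a symmetry orbit of a nonlinear network with one hidden layer.
Proposition~\ref{prop:relu} is compatible with their results, as it constrains the function only on the training inputs.
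The noiseless solution sets of deep linear networks are described by \citet{achour} and \citet{lehalleur}.

\paragraph{Flatness and noise in deep linear networks.}
\citet{mulayoff} minimise the largest Hessian eigenvalue, and \citet{gatmiry} relate the Hessian trace to the nuclear norm.
The closest result at arbitrary depth that we know of is Lemma~4 of \citet{xu}, which minimises the Hessian trace exactly for a given function.
\citet{ziyinchuang} show that a related first-order objective aligns all hidden layers perfectly, and that weight decay destroys the alignment.
The geometry in the weak-noise limit of Theorem~\ref{thm:profile} is therefore not new; the solution at finite noise is, to our knowledge.
\citet{orvieto} compute the exact two-layer loss under weight noise, and avoid the higher-order terms by perturbing one layer at a time.
An expansion over subsets of layers appears for dropout in \citet{mianjy}.
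\citet{ziyinli} solve scalar-output networks with weight decay and stochastic neurons, and find the competition with the zero network that underlies Theorem~\ref{thm:training}(iii); see \citet{kamber} for uniqueness under weight decay.
Geometric progressions across layers also arise in Bayesian and Langevin-trained linear networks \citep{aitchison,gawade}.

\paragraph{Methods from other fields.}
Convexity of a squared norm along one-parameter groups is the idea of \citet{kempf}.
It has been applied to balanced and minimum-sensitivity realisations of linear systems \citep{helmke}, and to weight decay in deep linear networks by \citet{lindsey}.
We apply it to tensor products of partial products of the weights.
To remove superfluous hidden directions we use the reachable and unobservable subspaces of \citet{kalman}.
Reductions to scalar modes, with products of signal-to-noise factors like those in \eqref{eq:E}, are familiar from the design of multi-hop relays under power constraints \citep{rong,xing}.

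\section{Discussion}

Robustness to parameter noise determines the representational geometry of a linear network at every depth and noise level, and approximate robustness determines it approximately.
Beyond two layers, however, that geometry depends on the strength of the parameter noise and on the position of the layer.
Two optimally robust systems with the same function can therefore disagree in a representational comparison merely because they differ in depth or noise.
Equation~\eqref{eq:law} predicts the form of the disagreement: the logarithm of the ratio between the strengths of two modes changes linearly from layer to layer.

Our proofs use linearity and the squared error.
We have not analysed other losses or rates of convergence of learning.
Whether finite noise removes the degeneracy of Proposition~\ref{prop:relu} in ReLU networks remains open.

\appendix

\section{The expected loss}\label{app:loss}

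Put $A_1=W_1C^{1/2}$ and $A_l=W_l$ for $l\ge2$, so that $H_l=A_{l:1}\Xt$.
Call a tuple $A=(A_1,\dots,A_L)$ \emph{admissible} if $A_1$ vanishes on $\ker C$.
The weights $W$ correspond linearly and bijectively to pairs consisting of an admissible $A$ and the matrix $W_1(I-CC^+)$, through $W_1=A_1C^{-1/2}+W_1(I-CC^+)$.

For any tuple $A$, admissible or not, write $q_{a,b}=\|A_{b:a}\|^2$ for $1\le a\le b\le L$.
Starting from $t_0=1$ and $t_1=\sigma_1^2\tr C+\tau_1^2>0$, define
\begin{equation}\label{eq:rec}
k_l=N_lt_l+\sum_{a=0}^{l-1}t_a\,q_{a+1,l},\qquad t_{l+1}=\sigma_{l+1}^2k_l+\tau_{l+1}^2,\qquad F(A)=k_L .
\end{equation}
The proof of Lemma~\ref{lem:diag} shows that this use of $t_l$ agrees with \eqref{eq:t}.
For $J\subseteq\{1,\dots,L\}$, let $\runs(J)$ be the set of maximal intervals $[a,b]$ of consecutive integers in $J$.

\begin{lemma}\label{lem:loss}
For all weights,
\begin{equation}\label{eq:loss}
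\cL(W)=\tfrac12F(A)-\tfrac1P\langle A_{L:1}\Xt,Y\rangle+\tfrac1{2P}\|Y\|^2 .
\end{equation}
There are constants $c_J>0$, independent of $A$ and with $c_{\{1,\dots,L\}}=1$, such that
\begin{equation}\label{eq:expansion}
F(A)=\sum_{J\subseteq\{1,\dots,L\}}c_J\prod_{[a,b]\in\runs(J)}q_{a,b}.
\end{equation}
\end{lemma}

\begin{proof}
Let $K_l=\frac1P\sum_n\mathbb E\,\tilde h_l\tilde h_l^T$, so $K_0=C$.
For a fixed matrix $K$ we have $\mathbb E\,\Xi_lK\Xi_l^T=\sigma_l^2\tr(K)I$.
Since the noise terms are independent and centred,
\begin{equation}\label{eq:K}
K_l=W_lK_{l-1}W_l^T+(\sigma_l^2\tr K_{l-1}+\tau_l^2)I .
\end{equation}
By induction, $K_l=\sum_{a=0}^lt_aA_{l:a+1}A_{l:a+1}^T$ and $\tr K_l=k_l$ for $l\ge1$.
Also $\mathbb E\,\tilde h_L(x_n)=W_{L:1}x_n$.
Expanding the square in $\cL$ gives \eqref{eq:loss}.

We show by induction that $k_l$, and hence $t_{l+1}$, has the form \eqref{eq:expansion} with $J$ ranging over the subsets of $\{1,\dots,l\}$.
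The numbers $t_0$ and $t_1$ are positive constants.
In \eqref{eq:rec}, the term $N_lt_l$ supplies exactly the sets that omit $l$.
The term $t_aq_{a+1,l}$ supplies exactly the sets whose last run is $[a+1,l]$.
All coefficients are positive, and the full set has coefficient $t_0=1$.
\end{proof}

Hence $F(A)=\|\Psi(A)\|^2$, where
\[
\Psi(A)=\bigoplus_{J\subseteq\{1,\dots,L\}}\sqrt{c_J}\bigotimes_{[a,b]\in\runs(J)}A_{b:a}
\]
lies in an orthogonal direct sum of tensor products of matrix spaces, and the empty tensor product is $1\in\R$.
The map $\Psi$ is injective, because its component for $J=\{l\}$ is a positive multiple of $A_l$.

Call $A$ \emph{diagonal} if $A_l=R_l\diag(d_{l1},\dots,d_{lr})R_{l-1}^T$ for all $l$, where the $R_l$ have orthonormal columns, $R_0=V$, $R_L=U$, $d_{li}>0$ and $\prod_ld_{li}=s_i$.
Call it \emph{canonical} if in addition its diagonal factors are the matrices $D_l$ defined after \eqref{eq:e}.

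\begin{lemma}\label{lem:diag}
The canonical tuples minimise $F$ among diagonal tuples, with value $E(z^\star)$.
\end{lemma}

\begin{proof}
Let $A$ be diagonal and put $z_{0i}=0$.
From $K_1=A_1A_1^T+t_1I$ and \eqref{eq:K}, induction gives for $1\le l<L$
\[
K_l=t_l\big(I+R_l\diag(z_{l1},\dots,z_{lr})R_l^T\big),\qquad\text{where}\quad t_lz_{li}=d_{li}^2\,t_{l-1}(1+z_{l-1,i}).
\]
Thus $k_l=t_ln_l$, and the $t_l$ obey \eqref{eq:t}.
As $t_l$ depends only on earlier layers, we can solve for $d_{li}$ one layer at a time.
So $(d_{li})_{l<L}\mapsto z$ is a bijection of the positive orthant.
The product $\prod_{j\le l}d_{ji}^2$ telescopes to the expression for $e_{li}$ in \eqref{eq:e}, and $d_{Li}^2=s_i^2/e_{L-1,i}$.
Therefore
\[
F(A)=\tr K_L=\sum_i\frac{s_i^2}{e_{L-1,i}}\,t_{L-1}(1+z_{L-1,i})+N_Lt_L=E(z).
\]
This is least at $z=z^\star$, which corresponds to the canonical tuples.
\end{proof}

\section{Robust solutions}\label{app:main}

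Theorems~\ref{thm:main}, \ref{thm:stability} and~\ref{thm:training} rest on the following statement.

\begin{proposition}\label{prop:core}
Let $\cR_0\subseteq\im C$ be a subspace with orthogonal projector $\Pi$.
Let $B$ satisfy $B\Pi=B$, and put $\cF=\{A:A_{L:1}\Pi=B\}$.
Define canonical tuples from $\svd(B)=USV^T$ and $r=\rank B$; if $B=0$, the only canonical tuple is $0$.
For every admissible $A\in\cF$ there is a canonical $A^\star$ with
\begin{equation}\label{eq:pyth}
\|\Psi(A)-\Psi(A^\star)\|^2\le F(A)-F(A^\star).
\end{equation}
If $A$ is not canonical, then $F$ has non-zero derivative at $A$ along some smooth curve of admissible tuples in $\cF$.
\end{proposition}

Canonical tuples are admissible and lie in $\cF$, since $\im V\subseteq\cR_0$.

\begin{proof}
\emph{Step 1: removing superfluous directions.}
For $0\le l\le L$ define subspaces of $\R^{N_l}$ by
\[
\cR_l=A_{l:1}\cR_0,\qquad \cN_l=\cR_l\cap\ker A_{L:l+1},\qquad \cE_l=\cR_l\cap\cN_l^\perp ,
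\]
and let $P_l$ be the orthogonal projector onto $\cE_l$.
Then $A_l\cR_{l-1}=\cR_l$ and $A_l\cN_{l-1}\subseteq\cN_l$.
The matrix $A_{L:l+1}$ maps $\cR_l$ onto $\cR_L=\im B$ with kernel $\cN_l$, so $\dim\cE_l=r$.
At the ends, $\cE_0=\im V$, $\cE_L=\im U$ and $\cN_L=0$.

Put $A'_l=P_lA_lP_{l-1}$.
If $v\in\cR_{l-1}$, then $v-P_{l-1}v\in\cN_{l-1}$.
Its image under $A_l$ lies in $\cN_l$ and is annihilated by $P_l$, so $P_lA_lP_{l-1}v=P_lA_lv$.
Induction on $b$ now gives
\begin{equation}\label{eq:compress}
A'_{b:a}=P_bA_{b:a}P_{a-1}\qquad(1\le a\le b\le L).
\end{equation}
In particular $A'_{L:1}=B$.
Each map $G\mapsto P_bGP_{a-1}$ is an orthogonal projector for the Frobenius inner product.
Their tensor products and direct sum form an orthogonal projector $\mathcal P$ with $\Psi(A')=\mathcal P\Psi(A)$.
Hence
\begin{equation}\label{eq:step1}
\|\Psi(A)-\Psi(A')\|^2=F(A)-F(A').
\end{equation}
If $r=0$, then $A'=0$ and \eqref{eq:pyth} holds with $A^\star=A'$. In Steps 2 and 3, let $r\ge1$.

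\emph{Step 2: joining $A'$ to a canonical tuple.}
Let the columns of $Q_l$ be an orthonormal basis of $\cE_l$, with $Q_0=V$ and $Q_L=U$.
The $r\times r$ matrices $B_l=Q_l^TA_lQ_{l-1}$ have product $B_{L:1}=S=D_{L:1}$, so they are invertible.
Take polar decompositions
\[
B_{l:1}D_{l:1}^{-1}=O_le^{Z_l},\qquad O_l\text{ orthogonal},\quad Z_l\text{ symmetric}.
\]
Here $O_0=O_L=I$ and $Z_0=Z_L=0$, and $B_l=O_le^{Z_l}D_le^{-Z_{l-1}}O_{l-1}^T$.
With $R_l=Q_lO_l$, define
\[
A_l(\alpha)=R_le^{\alpha Z_l}D_le^{-\alpha Z_{l-1}}R_{l-1}^T,\qquad\alpha\in\R .
\]
This is a curve of admissible tuples in $\cF$.
Its point $A^\star=A(0)$ is canonical, and $A(1)=A'$.

\emph{Step 3: convexity along the curve.}
We have $A(\alpha)_{b:a}=R_be^{\alpha Z_b}D_{b:a}e^{-\alpha Z_{a-1}}R_{a-1}^T$.
In orthonormal eigenbases of the matrices $R_lZ_lR_l^T$, each entry of this matrix is a constant times a real exponential in $\alpha$.
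The same then holds for each coordinate of $\Psi$.
Grouping coordinates by exponent gives a finite sum
\[
\Psi(A(\alpha))=\sum_\lambda e^{\alpha\lambda}\psi_\lambda
\]
with mutually orthogonal $\psi_\lambda$.
So $f(\alpha)=F(A(\alpha))=\sum_\lambda e^{2\alpha\lambda}\|\psi_\lambda\|^2$ is convex.

We claim that $f'(0)=0$.
The function $F$ is a polynomial in the $q_{a,b}$, and
\[
\frac{d}{d\alpha}\Big|_{\alpha=0}\|A(\alpha)_{b:a}\|^2=2\tr\big((Z_b-Z_{a-1})D_{b:a}^2\big).
\]
As $D_{b:a}$ is diagonal, $f'(0)$ does not change if every $Z_l$ is replaced by its diagonal part.
After that replacement the curve consists of diagonal tuples, and by Lemma~\ref{lem:diag} $F$ is least on it at $\alpha=0$.
This proves the claim, which says that $\sum_\lambda\lambda\|\psi_\lambda\|^2=0$.

From $e^\lambda\ge1+\lambda$ we get $e^{2\lambda}-1-2\lambda\ge(e^\lambda-1)^2$. Therefore
\begin{equation}\label{eq:step3}
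F(A')-F(A^\star)=\sum_\lambda(e^{2\lambda}-1-2\lambda)\|\psi_\lambda\|^2\ge\|\Psi(A')-\Psi(A^\star)\|^2 .
\end{equation}
Since $\im R_l=\cE_l$, the vector $\Psi(A')-\Psi(A^\star)$ lies in the range of $\mathcal P$, and so is orthogonal to $\Psi(A)-\Psi(A')$.
Adding \eqref{eq:step1} and \eqref{eq:step3} proves \eqref{eq:pyth}.

\emph{Step 4: no other stationary points.}
Suppose that $A$ is not canonical.
If $A=A'$, then $r\ge1$ and we use the curve from Step 2.
By convexity, \eqref{eq:step3} and the injectivity of $\Psi$, we have $f'(1)\ge f(1)-f(0)>0$.

If $A\ne A'$, let $T_l$ be the symmetric matrix that acts as $-l$ on $\cN_l$, as $0$ on $\cE_l$, and as $L-l$ on $\cR_l^\perp$.
Consider the curve $\bar A_l(\alpha)=e^{\alpha T_l}A_le^{-\alpha T_{l-1}}$.
It stays in $\cF$, because $T_L=0$ and $T_0\Pi=0$.
It is admissible, because $T_0$ acts as a scalar on $\ker C\subseteq\cR_0^\perp$.
Along it, the blocks of $A_{b:a}$ that can be non-zero are multiplied by $e^{\alpha\mu}$, where
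\[
\begin{array}{c|cccc}
\text{block}&\cE_{a-1}\to\cE_b&\cE_{a-1}\to\cN_b&\cN_{a-1}\to\cN_b&\cR_{a-1}^\perp\to\cN_b,\ \cE_b\text{ or }\cR_b^\perp\\\hline
\mu&0&-b&a-1-b&\text{at most }a-1-b
\end{array}
\]
All exponents but the first are negative.
So every $q_{a,b}$ has non-positive derivative at $\alpha=0$, and $q_{l,l}$ has negative derivative for any $l$ with $A_l\ne A_l'$.
In \eqref{eq:expansion} all coefficients are positive and $c_{\{l\}}q_{l,l}$ is one of the terms.
Hence $F$ has negative derivative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\cR_0=\im\Xt$, so $\Pi=\Xt\Xt^+$, and $B=Y\Xt^+$.
Then $W\in\cM$ if and only if $A_{L:1}\Xt=B\Xt$, that is, if and only if $A\in\cF$.
On $\cM$, equation \eqref{eq:loss} reads $\cL=\frac12F(A)+\frac1{2P}(\|Y\|^2-2\|\Yh\|^2)$.
Statement (c) says precisely that $A$ is canonical, and canonical tuples exist by Assumption~\ref{ass:width}.
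They all have $F=E(z^\star)$ by Lemma~\ref{lem:diag}, and this is the minimum over $\cM$ by \eqref{eq:pyth}.
So (c) implies (a), with the stated value.
Clearly (a) implies (b).
The last sentence of Proposition~\ref{prop:core} shows that (b) implies (c).
\end{proof}

\section{Hidden-layer representations}\label{app:layers}

Without input noise, $\Xt\Xt^T/P$ is the projector onto $\im\Xt$, so $\Xt^TV/\sqrt P$ has orthonormal columns.
Since $\Yh^T\Yh=\Xt^TVS^2V^T\Xt$, in this case
\begin{equation}\label{eq:power}
\Xt^TVS^{2p}V^T\Xt=P^{1-p}(\Yh^T\Yh)^p\qquad(p>0).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Up to a constant, $E=\sum_i(s_i^2/z_{1i}+N_2\sigma_2^2t_1z_{1i})$.
So $z_{1i}=s_i/\sqrt{N_2\sigma_2^2t_1}$ and $e_{1i}=t_1z_{1i}=\kappa s_i$.
If $\Sigma_\xi=\sigma_x^2I$, then $C^{1/2}$ maps $\im X$ onto itself, and $\im\Xt=\im X$.
Both $Y\Xt^+$ and $MC^{1/2}$ vanish on $(\im X)^\perp$ and send $\Xt$ to $\Yh$, so they are equal.
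Thus $VSV^T=(C^{1/2}M^TMC^{1/2})^{1/2}$, and Corollary~\ref{cor:rsm} gives the formula.
The case $\sigma_x=0$ is \eqref{eq:power} with $p=1/2$.
As $\sigma_x\to\infty$ we have $C/\sigma_x^2\to I$, and the limit follows from continuity of the matrix square root.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Under Assumption~\ref{ass:equal},
\[
E(z)=\sum_is_i^2\prod_{l=1}^{L-1}\Big(1+\frac1{z_{li}}\Big)+\nu\prod_{l=1}^{L-1}\Big(N+\sum_iz_{li}\Big).
\]
This is invariant under permutations of the hidden layers.
Its minimiser is unique, so $z_{li}=z_i$ and $n_l=n$ do not depend on $l<L$.
Put $\theta_i=z_i/(1+z_i)$ and $\rho=\nu n^{L-2}$.
The equation $\partial E/\partial z_{li}=0$ becomes
\begin{equation}\label{eq:stationary}
s_i^2=\rho\,z_i^2\,\theta_i^{L-2}=\rho\,\frac{\theta_i^L}{(1-\theta_i)^2},
\end{equation}
so \eqref{eq:theta} holds.
The map $\theta\mapsto\theta^L/(1-\theta)^2$ is an increasing bijection from $(0,1)$ to $(0,\infty)$.
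Hence the first equation of \eqref{eq:theta} makes $\theta_i$ a decreasing function of $\rho$.
The right-hand side of the second equation is then non-increasing in $\rho$, which proves uniqueness.
By \eqref{eq:e}, $e_{li}=t_l\theta_i^l/(1-\theta_i)$.
Substituting $1/(1-\theta_i)=s_i\rho^{-1/2}\theta_i^{-L/2}$ gives \eqref{eq:law}.

Part (i) is immediate.
For (ii), $s_i>s_j$ implies $\theta_i>\theta_j$.
Since $V^T\Xt$ has full row rank, two RSMs are proportional only if their vectors $(e_{li})_i$ are.

Let $\nu\to0$.
If $\rho$ stayed bounded away from $0$ along a sequence, then $n$ would be bounded along it and $\rho=\nu n^{L-2}\to0$, a contradiction.
So $\rho\to0$ and all $\theta_i\to1$, which gives the first limit in (iii).

For the other limits, \eqref{eq:stationary} and \eqref{eq:law} give
\begin{equation}\label{eq:ratio}
\Big(\frac{\theta_i}{\theta_j}\Big)^L=\Big(\frac{s_i}{s_j}\Big)^2\Big(\frac{1-\theta_i}{1-\theta_j}\Big)^2,\qquad
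\frac{e_{li}}{e_{lj}}=\Big(\frac{s_i}{s_j}\Big)^{2l/L}\Big(\frac{1-\theta_i}{1-\theta_j}\Big)^{2l/L-1}.
\end{equation}
Since $n\ge1+z_i$, we have $n\theta_i\ge z_i$, and \eqref{eq:stationary} yields $z_i\le(s_i^2/\nu)^{1/L}$.
If $\nu\to\infty$ at fixed $L$, then all $\theta_i\to0$, which completes (iii).
In (iv), $\nu^{1/L}\to\sigma^2$, so the $z_i$ are bounded and the $\theta_i$ stay away from $1$.
The first identity in \eqref{eq:ratio} then forces $\theta_i/\theta_j\to1$, and hence $(1-\theta_i)/(1-\theta_j)\to1$.
The second identity proves (iv), because $|2l/L-1|\le1$.
\end{proof}

\section{Similarity, stability and learning}\label{app:implications}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
We have $Y\Xt^+=\Yh\Xt^+$.
So if $\Yh'=O\Yh$, the two tasks share $S$ and $V$, and all RSMs agree.

Conversely, suppose that the RSMs agree in layer $l$.
Because $\im V\subseteq\im\Xt$,
\[
(\Xt^+)^T\rsm_l\,\Xt^+=V\diag(e_{l1},\dots,e_{lr})V^T .
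\]
So the tasks have the same rank and, after relabelling the modes, the same numbers $e_{li}$ with the same eigenspaces.
By \eqref{eq:t} and \eqref{eq:e},
\[
e_{li}=\tr(C)\,\sigma_1^2\cdots\sigma_l^2\;n^{l-1}\,z_i^l(1+z_i)^{1-l},
\]
and $z\mapsto z^l(1+z)^{1-l}$ is strictly increasing.
Mark the quantities of the second task by primes, and assume by symmetry that $n\le n'$.
Then $z_i\ge z_i'$ for all $i$.
As $\sum_iz_i\le\sum_iz_i'$, it follows that $z=z'$.
By \eqref{eq:stationary}, $s_i=s_i'$, and modes with equal $e_{li}$ have equal $s_i$.
Hence $VS^2V^T$ is the same for both tasks, and so is $\Yh^T\Yh=\Xt^TVS^2V^T\Xt$.
Two matrices of the same size with the same Gram matrix differ by an orthogonal factor on the left.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Let $\Delta=\cL(W)-\cL^\star$.
Proposition~\ref{prop:core} provides a canonical $A^\star$ with $\|\Psi(A)-\Psi(A^\star)\|^2\le2\Delta$.
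Robust representations differ only by orthogonal factors, so we may take $H_l^\star=A^\star_{l:1}\Xt$.
The components of $\Psi(A)$ whose first run is $[1,l]$ together form a tensor $A_{l:1}\otimes\phi(A)$, where $\|\phi(A)\|^2=\partial F/\partial q_{1,l}$ by \eqref{eq:expansion}.
Thus
\[
\|A_{l:1}\otimes\phi(A)-A^\star_{l:1}\otimes\phi(A^\star)\|^2\le2\Delta .
\]
We apply two contractions to the first tensor factor.
The first is right multiplication by $\Xt/\sqrt P$, which is a contraction since $\Xt\Xt^T/P=C^{-1/2}\Sigma_{xx}C^{-1/2}\preceq I$.
The second is the projection onto the matrices orthogonal to $H_l$, which is non-zero since $\Yh\ne0$.
Together they annihilate the first term and leave
\[
\tfrac1P\|H_l^\star\|^2\sin^2\omega\;\|\phi(A^\star)\|^2\le2\Delta,
\]
where $\omega$ is the angle between $H_l$ and $H_l^\star$.
Taking $O=\pm I$ shows that $\cos d(H_l,H_l^\star)\ge|\cos\omega|$.

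It remains to show that $\partial F/\partial q_{1,l}=u_l$ at $A^\star$.
Let $w_b$ and $v_b$ be the total derivatives of $F$ with respect to $k_b$ and $t_b$ in the recursion \eqref{eq:rec}.
The chain rule gives $w_L=1$, $v_L=N_L$ and, for $1\le j<L$,
\[
w_j=\sigma_{j+1}^2v_{j+1},\qquad v_j=N_jw_j+\sum_{b>j}w_bq_{j+1,b}.
\]
It also gives $\partial F/\partial q_{a+1,b}=t_aw_b$ for $0\le a<b\le L$.
Now multiply $A_j^\star$ by $e^\alpha$ and $A_{j+1}^\star$ by $e^{-\alpha}$.
This multiplies $q_{a+1,j}$ by $e^{2\alpha}$ for $a<j$, multiplies $q_{j+1,b}$ by $e^{-2\alpha}$ for $b>j$, and fixes the other $q$.
The tuple remains diagonal, so $F$ is stationary at $\alpha=0$:
\[
t_j\sum_{b>j}w_bq_{j+1,b}=w_j\sum_{a<j}t_aq_{a+1,j}=w_j(k_j-N_jt_j)=w_jt_j(n_j-N_j).
\]
Hence $v_j=n_jw_j$.
So $\partial F/\partial q_{1,l}=w_l=\prod_{j>l}\sigma_j^2n_j=u_l$, which proves \eqref{eq:stability}.

For sharpness, take $\Sigma_\xi=0$, $N_1>r$ and $\rank X>r$.
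Choose unit vectors $g\perp\im R_1$ and $p\in\im\Xt$ with $p\perp\im V$, and add $\varepsilon gp^T$ to $A_1^\star$.
Since $A_2^\star g=0$, the network stays in $\cM$, and the only $q_{a,b}$ that changes is $q_{1,1}$, by $\varepsilon^2$.
As $F$ is affine in $q_{1,1}$, we get $2\Delta=u_1\varepsilon^2$.
Moreover $\|H_1\|^2=\|H_1^\star\|^2+P\varepsilon^2$ and $H_1H_1^{\star T}=H_1^\star H_1^{\star T}\succeq0$.
The maximum defining $d$ is therefore attained at $O=I$, and
\[
\sin^2d(H_1,H_1^\star)=\frac{P\varepsilon^2}{\|H_1^\star\|^2+P\varepsilon^2}.
\]
The bound \eqref{eq:stability} equals $P\varepsilon^2/\|H_1^\star\|^2$, and the ratio of the two tends to $1$ as $\varepsilon\to0$.
\end{proof}

\paragraph{The weak-noise form of the bound.}
Assume equal hidden widths and parameter noise only.
Then $\sum_is_i^2=\|\Yh\|^2/P$, and the least increase of the loss due to noise is $\frac12(E(z^\star)-\sum_is_i^2)$.
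By \eqref{eq:stationary} and $1-\theta^{L-1}\le(L-1)(1-\theta)$,
\[
E(z^\star)-\sum_is_i^2=\rho\sum_i\frac{\theta_i(1-\theta_i^{L-1})}{(1-\theta_i)^2}+\rho n\le L\rho n .
\]
Since $u_lt_l=\rho$, we also have $u_l\|H_l^\star\|^2/P=\rho\sum_iz_i\theta_i^{l-1}$.
So the right-hand side of \eqref{eq:stability} is at most $L\delta\,n/\sum_iz_i\theta_i^{l-1}$.
The last quotient tends to $1$ as $\nu\to0$, because all $z_i\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:training}]
(i) Apply Proposition~\ref{prop:core} with $\cR_0=\im C$ and $B=A_{L:1}=W_{L:1}C^{1/2}$.
The rank of $B$ is at most every width, so canonical tuples exist.
By \eqref{eq:loss}, $\cL-\frac12F$ is constant on $\cF$.
If $A$ were not canonical, $\cL$ would thus have non-zero derivative along a curve through $W$.

(ii) By \eqref{eq:expansion}, $F(A)\ge F(0)+\|A_{L:1}\|^2+c\sum_l\|A_l\|^2$ for some $c>0$.
Hence the maximum
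\[
G(Y)=\max_{A\text{ admissible}}\Big(\tfrac1P\langle A_{L:1}\Xt,Y\rangle-\tfrac12F(A)\Big)
\]
is finite and attained, precisely at the global minimisers of $\cL$.
As a finite maximum of affine functions of $Y$, the function $G$ is convex, and so is differentiable almost everywhere.
For every maximiser, $A_{L:1}\Xt/P$ is a subgradient of $G$ at $Y$.
At a point of differentiability, all maximisers therefore have the same outputs $Y_0=A_{L:1}\Xt$.
Each of them minimises $F$ among the admissible tuples in the set $\cF$ given by $\cR_0=\im\Xt$ and $B=Y_0\Xt^+$.
By \eqref{eq:pyth} and the injectivity of $\Psi$, they are all canonical for this $B$, and so have the same RSMs.

(iii) Let all widths and $P$ equal $1$, and let $X=1$, $\Sigma_\xi=0$ and $Y=y>0$.
With $b=A_{L:1}$, we have $2\cL(W)-2\cL(0)=F(A)-F(0)-2by$.
For $b>0$, the bound in (ii) and the inequality of arithmetic and geometric means give
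\[
\frac{F(A)-F(0)}{2b}\ge\frac{b^2+c\sum_lA_l^2}{2b}\ge\frac{b+cL\,b^{2/L-1}}2 .
\]
For $L\ge3$ the last expression diverges as $b\to0$ and as $b\to\infty$.
On a sublevel set of the left-hand side, $b$ is thus confined to a compact subset of $(0,\infty)$, and then $A$ is bounded.
So the left-hand side attains a minimum $y_0>0$.
For $y=y_0$, both its minimiser and the zero network minimise $\cL$.
The first has non-zero RSMs and the second has zero RSMs.
\end{proof}

\section{Counterexamples}\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
(i) Equations \eqref{eq:K} and \eqref{eq:loss} remain valid when some variances vanish.
They show that $F$ is a polynomial in $\sigma_1^2,\dots,\sigma_L^2$ with non-negative coefficients.
The monomial $\sigma_j^2$ has coefficient $\|W_{L:j+1}\|^2\|W_{j-1:1}C^{1/2}\|^2$, which is positive on $\cM$.
So at each point of $\cM$ the loss increases strictly with each variance.
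Choose $l$ such that exactly one of $\sigma_l$ and $\sigma_{l+1}$ vanishes.
For $\gamma>0$,
\[
(\gamma^{-1}W_{l+1}+\Xi_{l+1})(\gamma W_l+\Xi_l)=(W_{l+1}+\gamma\,\Xi_{l+1})(W_l+\gamma^{-1}\Xi_l).
\]
Rescaling hidden layer $l$ in the appropriate direction thus has the same effect as lowering the non-zero variance.
Every point of $\cM$ can therefore be improved.

(ii) Let $L=2$, let all widths and $P$ equal $2$, and let $X=Y=\sqrt2I$, so that $\Sigma_{xx}=I$ and $\cM=\{W_2=W_1^{-1}\}$.
Give the entries of $\Xi_1$ variance $1$, and those in column $j$ of $\Xi_2$ variance $j^2$, with no other noise.
Let $w_j^T$ be the rows of $W_1$ and $a_j$ the columns of $W_2$, so $w_j^Ta_j=1$ on $\cM$.
Computing second moments as in \eqref{eq:K}, the loss on $\cM$ is a constant plus
\[
\sum_{j=1}^2\big(\|a_j\|^2+j^2\|w_j\|^2\big)=6+\sum_{j=1}^2\|a_j-jw_j\|^2 .
\]
The last sum vanishes at $W_1=\diag(1,2^{-1/2})O$ for every orthogonal $O$.
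The resulting RSMs $O^T\diag(2,1)O$ are not all proportional.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relu}]
The lower bound and the use of one neuron per example follow the construction of flat memorising networks by \citet{wen}.
Let $a_j$ be the columns of $W_2$, and put $p_{jn}=(W_1x_n)_j$ and $h_{jn}=\max(p_{jn},0)$.
Write $\Xi_l=\varepsilon G_l$ with standard Gaussian $G_l$.
Since $\|x_n\|=1$, the entries $g_j$ of $G_1x_n$ are independent standard Gaussians.
If the network fits the data, its error on example $n$, divided by $\varepsilon$, tends to
\[
G_2h_n+\sum_{j:\,p_{jn}>0}a_jg_j+\sum_{j:\,p_{jn}=0}a_j\max(g_j,0).
\]
The convergence holds in mean square by dominated convergence, as the ReLU is Lipschitz.
The three terms are independent and the first two are centred. Hence
\[
\lim_{\varepsilon\to0}\frac{\cL}{\varepsilon^2}
\ge\frac1{2P}\sum_n\sum_{j:\,h_{jn}>0}\big(N_2h_{jn}^2+\|a_j\|^2\big)
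\ge\frac{\sqrt{N_2}}P\sum_{n,j}h_{jn}\|a_j\|
\ge\frac{\sqrt{N_2}}P\sum_n\|y_n\|=\sqrt{N_2}.
\]
Given a partition, assign one neuron to each block.
By linear independence of the inputs, we can give it pre-activation $N_2^{-1/4}$ on the block and $-1$ on all other examples.
Let its readout be $N_2^{1/4}$ times the common target of the block.
Give the remaining neurons pre-activation $-1$ on all examples and readout $0$.
This network fits the data, turns all three inequalities into equalities, and has the stated RSM.
\end{proof}

\end{document}
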